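# A short proof of the mixed and componentwise condition number formula for least squares with equality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diao expressed the condition number of a linear function of the solution of the equality constrained least squares problem (LSE), for componentwise perturbations of the data and an arbitrary norm on the output. We give a short, self-contained proof under the same hypotheses: the constraint matrix has full row rank, and the stacked coefficient matrix has full column rank. The proof rests on an exact formula for the difference of two LSE solutions, in the manner of Wedin. It uses no augmented system, block inverse, matrix factorization or adjoint of the derivative.

**Keywords:** least squares with equality constraints, componentwise perturbation, condition number, perturbation identity

## 1 Introduction

Given $A\in\mathbb R^{m\times n}$, $C\in\mathbb R^{p\times n}$, $b\in\mathbb R^m$ and $d\in\mathbb R^p$, consider

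$$
\text{LSE}:\qquad \min_{x\in\mathbb R^n}\|Ax-b\|_2\quad\text{subject to}\quad Cx=d. \tag{1.1}
$$

We assume throughout that

$$
\operatorname{rank}(C)=p,\qquad \operatorname{rank}\begin{bmatrix}A\\ C\end{bmatrix}=n. \tag{1.2}
$$

Then (1.1) has exactly one solution [3, 4], namely

$$
x=Kb+Gd,\qquad K=(AP)^\dagger,\quad P=I_n-C^\dagger C,\quad G=(I_n-KA)C^\dagger. \tag{1.3}
$$

Here $\dagger$ denotes the Moore–Penrose inverse. The matrix $G$ is the weighted pseudoinverse usually written $C_A^\dagger$ [8].

In Rice's theory [12], the condition number of a differentiable map is the norm of its derivative. For sparse or badly scaled data it is natural to measure the perturbation of each entry relative to that entry. This leads to the mixed and componentwise condition numbers of Gohberg and Koltracht [9], which were worked out for unconstrained least squares in [2, 5]. For LSE, the map of interest is

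$$
\Psi(A,C,b,d)=L(Kb+Gd), \tag{1.4}
$$

where the fixed matrix $L\in\mathbb R^{k\times n}$ selects or combines components of $x$.

Diao [6, Theorem 2.1] found the condition number of $\Psi$ for componentwise data perturbations and any norm on $\mathbb R^k$. His proof has two stages. The first differentiates an augmented system of order $m+n+p$, inserts the known $3\times3$ block formula for its inverse [4, 7], and rewrites the Lagrange multiplier by a lemma of Cox and Higham [4]. The second computes the adjoint of the derivative and evaluates it entrywise in the dual of a product norm, following Baboulin and Gratton [2].

Other treatments shorten the second stage but still depend on the first. Li and Wang [11], who study the normwise case, quote the derivative from earlier work. So do Wang, Li and Yang [13], who treat general norms for the indefinite problem with $A$ of full column rank. Ahmad and Khatun [1] give a short argument for double saddle point systems. Their general formula contains the inverse of the block matrix, which must still be evaluated to reach Diao's expression.

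The purpose of this paper is to prove Diao's theorem, assuming only (1.2), without the augmented system. Since $KA+GC=I_n$, the error in any vector is an explicit linear function of its two residuals. We regard the old solution as an approximate solution of the perturbed problem and apply this observation. The result is an exact identity, from which both differentiability and the derivative can be read off. The condition number is then a maximum over a box.

The theorem is Diao's, and the derivative was known before it [4, 11]. The method is Wedin's [14]: for $p=0$, Lemma 2.2 below reduces to his decomposition of the difference of two pseudoinverses of full column rank. Perturbation expansions for constrained problems are also classical [7, 10, 15], and we claim no priority for the identity itself. The relations $KA+GC=I_n$ and $K(b-Ax)=0$ appear in [11], where they are obtained from the generalized singular value decomposition. Parametrizing perturbations by a diagonal scaling is standard [1, 5, 9, 13]. Our contribution is the short and complete route from (1.3) to the theorem.

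Section 2 contains the proof and its consequences. Section 3 checks the formula on an example, and Section 4 concludes.

## 2 Mixed and componentwise condition numbers for LSE

### 2.1 Preliminaries

Absolute values and inequalities between matrices are entrywise. We write $\operatorname{vec}(B)$ for the stacked columns of $B$, and $D_B=\operatorname{diag}(\operatorname{vec}(B))$. Let $\|\cdot\|_{\mathcal Y}$ be a norm on $\mathbb R^k$, with dual norm $\|\cdot\|_{\mathcal Y^*}$.

As in [6], the condition number is the operator norm of the Fréchet derivative $\mathsf d\Psi$ with respect to the componentwise relative norm on the data. Explicitly,

$$
\kappa=\max\big\{\|\mathsf d\Psi\cdot(\Delta A,\Delta C,\Delta b,\Delta d)\|_{\mathcal Y}:\ |\Delta A|\le|A|,\ |\Delta C|\le|C|,\ |\Delta b|\le|b|,\ |\Delta d|\le|d|\big\}. \tag{2.1}
$$

Zero entries are allowed in the data, and they are not perturbed.

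We use three textbook facts.

- The matrices $BB^\dagger$ and $B^\dagger B$ are the orthogonal projectors onto $\operatorname{range}(B)$ and $\operatorname{null}(B)^\perp$, and $B^\dagger BB^\dagger=B^\dagger$.
- $\operatorname{vec}(UEV)=(V^\top\otimes U)\operatorname{vec}(E)$.
- $\|y\|_{\mathcal Y}=\max\{u^\top y:\|u\|_{\mathcal Y^*}=1\}$.

**Lemma 2.1.** *Under (1.2),*

$$
KA+GC=I_n,\qquad CK=0,\qquad CG=I_p,\qquad (AK)^\top=AK,\qquad K=KK^\top A^\top. \tag{2.2}
$$

*Moreover, $K$ and $G$ are continuous on the open set of pairs $(A,C)$ satisfying (1.2).*

*Proof.* The matrix $P$ projects orthogonally onto $\operatorname{null}(C)$, where $A$ is injective. Hence $\operatorname{null}(AP)=\operatorname{null}(P)$, and so $KAP=P$. It follows that

$$
GC=(I_n-KA)(I_n-P)=I_n-KA,\qquad K=KAPK=PK.
$$

From $K=PK$ we get $CK=0$, and then $CG=CC^\dagger=I_p$. We also get that $AK=(AP)K$ is symmetric, whence $K=K(AP)K=K(AK)^\top$.

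For continuity, note that $C^\dagger=C^\top(CC^\top)^{-1}$ and $(PA^\top AP+C^\top C)K=PA^\top$. The matrix in parentheses is positive definite, because $Cy=0$ and $APy=0$ force $Ay=0$ and hence $y=0$. Thus $K$ and $G$ are rational in $(A,C)$ with nonvanishing denominators. $\square$

### 2.2 Deriving condition number expressions via an exact identity

Put

$$
r=b-Ax,\qquad w=(AG)^\top r.
$$

A tilde marks quantities formed from the perturbed data $\tilde A=A+\Delta A$, $\tilde C=C+\Delta C$, $\tilde b=b+\Delta b$, $\tilde d=d+\Delta d$.

**Lemma 2.2.** *If $(A,C)$ and $(\tilde A,\tilde C)$ both satisfy (1.2), then*

$$
\tilde x-x=\tilde K(\Delta b-\Delta A\,x)+\tilde G(\Delta d-\Delta C\,x)+\tilde K\tilde K^\top(\Delta A^\top r-\Delta C^\top w). \tag{2.3}
$$

*Proof.* By (2.2), $Cx=d$ and $Kb+Gd=x=KAx+Gd$, so $Kr=0$. Therefore

$$
A^\top r=(KA+GC)^\top A^\top r=A^\top AKr+C^\top w=C^\top w.
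$$

Now use (2.2) for the perturbed data. Subtracting $x=\tilde K\tilde Ax+\tilde G\tilde Cx$ from $\tilde x=\tilde K\tilde b+\tilde G\tilde d$ gives

$$
\tilde x-x=\tilde K(r+\Delta b-\Delta A\,x)+\tilde G(\Delta d-\Delta C\,x).
$$

Since $\tilde K=\tilde K\tilde K^\top\tilde A^\top$, $\tilde K^\top\tilde C^\top=0$ and $A^\top r=C^\top w$, we have

$$
\tilde Kr=\tilde K\tilde K^\top(\tilde A^\top r-\tilde C^\top w)=\tilde K\tilde K^\top(\Delta A^\top r-\Delta C^\top w).\qquad\square
$$

**Theorem 2.1** (Diao [6]). *Assume (1.2). For every $L\in\mathbb R^{k\times n}$ and every norm $\|\cdot\|_{\mathcal Y}$ on $\mathbb R^k$, the map $\Psi$ is Fréchet differentiable at $(A,C,b,d)$, and*

$$
\kappa=\max_{\|u\|_{\mathcal Y^*}=1}\|H^\top L^\top u\|_1=\|H^\top L^\top\|_{\mathcal Y^*,1}, \tag{2.4}
$$

*where $H=[\,MD_A\ \ ND_C\ \ KD_b\ \ GD_d\,]$ and*

$$
M=(KK^\top)\otimes r^\top-x^\top\otimes K,\qquad N=x^\top\otimes G+(KK^\top)\otimes(r^\top AG).
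$$

*Proof.* Let $\Delta=(\Delta A,\Delta C,\Delta b,\Delta d)$ tend to $0$. By Lemma 2.1, the perturbed data eventually satisfy (1.2), and $\tilde K\to K$, $\tilde G\to G$. Deleting the tildes on the right of (2.3) thus changes that side by $o(\|\Delta\|)$ and makes it linear in $\Delta$. Hence $\Psi$ is differentiable, with

$$
\begin{aligned}
\mathsf d\Psi\cdot\Delta&=L\big[K(\Delta b-\Delta A\,x)+G(\Delta d-\Delta C\,x)+KK^\top(\Delta A^\top r-\Delta C^\top w)\big]\\
&=L\big[M\operatorname{vec}(\Delta A)-N\operatorname{vec}(\Delta C)+K\Delta b+G\Delta d\big].
\end{aligned} \tag{2.5}
$$

The second line uses $XEy=(y^\top\otimes X)\operatorname{vec}(E)$ and $XE^\top z=\operatorname{vec}(z^\top EX^\top)=(X\otimes z^\top)\operatorname{vec}(E)$, valid for vectors $y$ and $z$.

The perturbations allowed in (2.1) are exactly

$$
\operatorname{vec}(\Delta A)=D_At_1,\qquad \operatorname{vec}(\Delta C)=-D_Ct_2,\qquad \Delta b=D_bt_3,\qquad \Delta d=D_dt_4,
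$$

where the stacked vector $t=(t_1,t_2,t_3,t_4)$ satisfies $\|t\|_\infty\le1$. For these, (2.5) equals $LHt$. Exchanging two maxima gives

$$
\kappa=\max_{\|t\|_\infty\le1}\ \max_{\|u\|_{\mathcal Y^*}=1}u^\top LHt=\max_{\|u\|_{\mathcal Y^*}=1}\|H^\top L^\top u\|_1 .
$$

The last expression is, by definition, the induced norm in (2.4). $\square$

**Remark 2.1.** In [6] the formula is printed as the maximum over $u$ of the induced norm in (2.4). That norm does not depend on $u$, so the two statements agree.

The formulas of [6] for particular norms follow at once. Set

$$
h=|LM|\operatorname{vec}(|A|)+|LN|\operatorname{vec}(|C|)+|LK|\,|b|+|LG|\,|d|.
$$

**Corollary 2.1.** *Assume (1.2), and let $\kappa_\infty$ and $\kappa_2$ be the values of $\kappa$ for the infinity norm and the 2-norm on $\mathbb R^k$.*

1. *We have $\kappa_\infty=\|h\|_\infty$. If $Lx\neq0$, the relative mixed condition number is $\kappa_\infty^{\rm rel}=\|h\|_\infty/\|Lx\|_\infty$.*
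2. *We have $\kappa_2\le\sqrt k\,\kappa_\infty$.*
3. *If $Lx$ has no zero entry, the componentwise condition number, which corresponds to $\|y\|_{\mathcal Y}=\|D_{Lx}^{-1}y\|_\infty$, is $\kappa_c=\|D_{Lx}^{-1}h\|_\infty$.*

*Proof.* For the infinity norm, (2.4) is the largest absolute row sum of $LH$, and $h$ lists these row sums. This proves part 1. Part 2 follows from (2.1) and $\|y\|_2\le\sqrt k\,\|y\|_\infty$. For part 3, apply the first formula of part 1 with $D_{Lx}^{-1}L$ in place of $L$. $\square$

### 2.3 Condition estimations

The first line of (2.5) also gives a bound without Kronecker products; compare [13, Remark 3.6].

**Corollary 2.2.** *Under (1.2),*

$$
h\le|LK|\big(|b|+|A||x|\big)+|LG|\big(|d|+|C||x|\big)+|LKK^\top|\big(|A|^\top|r|+|C|^\top|w|\big).
$$

*Proof.* By Corollary 2.1 applied to the $i$th row of $L$, the number $h_i$ is the maximum of $|(\mathsf d\Psi\cdot\Delta)_i|$ over the box in (2.1). Apply the triangle inequality to the first line of (2.5). $\square$

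The right-hand side is a sum of six vectors of the form $|B|v$ with $v\ge0$, and $\||B|v\|_\infty=\|BD_v\|_\infty$. Taking norms term by term, with the scalings of Corollary 2.1, recovers the upper bounds for $\kappa_\infty^{\rm rel}$ and $\kappa_c$ in [6, Corollary 2.4]. Their estimation by the Hager–Higham algorithm is discussed there.

## 3 A numerical example

The following example can be checked by hand, and both $r$ and $w$ are nonzero in it. Take

$$
A=I_2,\qquad C=[\,1\ \ 1\,],\qquad b=(4,5)^\top,\qquad d=3,\qquad L=[\,1\ \ 0\,].
$$

Then

$$
K=KK^\top=\tfrac12\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\qquad G=\tfrac12\begin{bmatrix}1\\1\end{bmatrix},\qquad x=\begin{bmatrix}1\\2\end{bmatrix},\qquad r=\begin{bmatrix}3\\3\end{bmatrix},\qquad w=3.
$$

This gives

$$
LH=\big[\,1,\ 0,\ 0,\ -\tfrac12\ \big|\ 2,\ -\tfrac12\ \big|\ 2,\ -\tfrac52\ \big|\ \tfrac32\,\big],
$$

so Theorem 2.1 yields $\kappa_\infty=10$. The bound of Corollary 2.2 is $15$.

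For an independent check, note that the admissible perturbations keep $A=\operatorname{diag}(\alpha_1,\alpha_2)$ diagonal. Eliminating $x_2$ from (1.1) gives

$$
x_1=\frac{\alpha_1b_1c_2^2+\alpha_2^2c_1d-\alpha_2b_2c_1c_2}{\alpha_1^2c_2^2+\alpha_2^2c_1^2}.
$$

At the given data, the values of $\theta\,\partial x_1/\partial\theta$ for $\theta=\alpha_1,\alpha_2,c_1,c_2,b_1,b_2,d$ are

$$
1,\quad-\tfrac12,\quad-2,\quad\tfrac12,\quad2,\quad-\tfrac52,\quad\tfrac32 .
$$

Their absolute values again sum to $10$.

## 4 Concluding remarks

Under the rank conditions (1.2), Diao's formula follows from the elementary relations (2.2). Used once for the original data and once for the perturbed data, they give the exact identity (2.3). Continuity turns this identity into the derivative, and maximizing over a box gives the condition number for every output norm. Identity (2.3) itself requires no smallness assumption: it holds for every perturbation that preserves (1.2).
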